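# WHEN CHAIN-OF-THOUGHT MUST BE LEARNED STEP BY STEP: TIGHT STATISTICAL QUERY ROUND BOUNDS UNDER BOUNDED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A circuit of bounded fan-in can be learned from a clean chain-of-thought (CoT) with one batch of statistical queries (SQs). We determine what remains of this guarantee under bounded noise. Inputs are observed exactly, and on every input each step is misreported with probability at most $\eta<1/2$. The errors may be correlated.

Fix any $\eta\in(0,1/2)$ and any fan-in of at least two, and consider circuits with $k$ gates and $d\ge k^2$ inputs. For $r\le c_\eta k$ rounds of queries, we prove that the worst-case cost of learning, measured by query count and inverse tolerance, is $d^{\Theta(k/r)}$. Thus one round is no better than exhaustive search, up to a constant in the exponent, and polynomial cost requires $\Omega(k)$ rounds. The lower bound is unconditional. It holds for uniform inputs, a noiseless parity as the final answer, a known order of steps, and a known noise channel. The matching algorithm needs neither the order nor the channel. With $k$ rounds it runs in polynomial time under every input distribution. If auxiliary input bits may be misreported too, we construct traces that are no more useful than final answers, whatever the number of rounds.

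## 1 INTRODUCTION

Intermediate supervision can turn a hard learning problem into many easy ones (Rivest and Sloan, 1988; Wies et al., 2023; Joshi et al., 2025). It also lets those problems be solved at the same time. The trace supplies the arguments of each step, so a learner can fit the last step before it understands the first. This is teacher forcing, and it allows a transformer to learn parity in a single gradient update (Kim and Suzuki, 2025).

Anonymous (2026) gives an architecture-free form of this principle. The target is a directed acyclic graph (DAG) of bounded fan-in with unknown wiring, gates and order. Under a separation condition with parameter $\beta$ and a coverage condition with parameter $\gamma$, polynomially many SQs recover an equivalent DAG. All the queries are fixed in advance. That paper also remarks that a known, independent noise channel can be inverted, and it proposes noisy traces as a subject for further work. We ask how far its result extends when the errors are rare but not independent.

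**Learnability versus Parallel Learnability.** Suppose that each step is reported correctly with probability 99% on every input. Then every true gate of fan-in two is satisfied by at least 97% of the reported traces, and one might expect teacher forcing to work with a small loss. We show that it can fail completely, along with every other method that uses few rounds of queries at polynomial cost. The circuit is nevertheless learnable in polynomial time. The learner has to recompute the early steps from the input before the later reports become informative.

**Contributions.** Write $k$ for the number of gates and $d$ for the number of inputs. A learner has *budget* $Q$ if it makes at most $Q$ queries of tolerance at least $1/Q$.

- **A lower bound (Theorem 1).** For all $r$ and $n$, we construct fan-in-two DAGs with $k=O(rn\eta^{-3}\log(1/\eta))$ gates and any $d\ge k$ inputs. On these, an $r$-round learner beats random guessing by at most $rQ^3(k/2d)^n$. The DAGs satisfy both conditions of Anonymous (2026), with $\beta=\Omega(\eta^3)$ and $\gamma=\Omega(\eta^2)$.
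- **A matching algorithm (Theorem 2).** It handles every $\eta<1/2$, any input distribution and an unknown order, provided that the inputs are exact. It needs neither condition to reach small error. For fixed $\eta>0$, fixed fan-in, $d\ge k^2$ and $r\le c_\eta k$, the two theorems give the optimal budget $d^{\Theta(k/r)}$.
- **Exact recovery (Corollary 3).** Under the two conditions, the conclusion of Anonymous (2026) survives all bounded noise on the trace. The number of rounds is one more than the depth.
- **The need for exact inputs (Proposition 2).** Allowing the same noise on input bits that do not affect the answer can remove the whole benefit of CoT.

## 2 Related Work

**Learning from Intermediate Steps.** The closest work is Anonymous (2026), whose model we adopt. Rivest and Sloan (1988; 1994) learn a circuit from lessons given one gate at a time, in order, and their journal version also considers noisy lessons. Our algorithm borrows their device of setting aside inputs on which plausible hypotheses disagree. We use it with an unknown order, input-dependent noise and several gates per round. Daniely (2026) learns an unknown hierarchy of noiseless labels by layerwise training. These sequential algorithms do not show that sequential learning is necessary, and for clean bounded-fan-in traces it is not.

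**Hardness with Traces.** Joshi et al. (2026) prove cryptographic hardness for autoregressive threshold models when correct traces come from several different generators. Our instances have a single generator with two-input gates, and our bound uses no hardness assumption. It concerns rounds of queries, since polynomial-time learning is possible in our model.

**Adaptivity in Statistical-Query Learning.** The SQ model is due to Kearns (1998), and Fourier lower bounds for it go back to Blum et al. (1994). Kasiviswanathan et al. (2011) separate one round from two using masked parities. Daniely and Feldman (2019) and Dagan and Feldman (2020) prove non-adaptive lower bounds for natural classes. Joseph et al. (2020) obtain a round hierarchy for local privacy from pointer chasing.

Our chain of masks descends from masked parity. Releasing one layer of secrets per round is a standard argument (Nemirovski, 1994; Balkanski and Singer, 2018). The new difficulty is that *every gate computing the masks appears in the trace and is almost always correct*. To overcome it we hide one of several additive shares, as in Ishai et al. (2003; 2007). We also route a value along a single path, as in the pebbling instances of Göös and Pitassi (2014).

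## 3 Preliminaries

### 3.1 Noisy Traces and Rounds of Queries

Bits are elements of $\mathbb F_2$, logarithms have base two, and $|\alpha|$ denotes Hamming weight. A target DAG has $d$ inputs and $k$ gates, with outputs counted as gates. Set $N=d+k$. Each gate is a Boolean function of at most $s$ parents, where $s\ge2$. Inputs have depth zero. The depth of a gate is one more than the largest depth of a parent, or one if it has no parent. We write $V_u(x)$ for the value of node $u$ on input $x$, and we draw $X$ from a distribution $D$.

**Definition 1 (Bounded Noise).** *An $\eta$-bounded report is a random vector $\tilde V\in\mathbb F_2^k$ such that, for every gate $u$ and every $x$ in the support of $D$,*
$$\Pr\big(\tilde V_u\ne V_u(x)\mid X=x\big)\le\eta .$$

This is the noise condition of Sloan (1988) and Massart and Nédélec (2006), imposed on each gate.

**Definition 2 (Rounds and Budget).** *A query is a function $\phi(X,\tilde V)\in[-1,1]$. At tolerance $\tau$, the oracle may answer with any number within $\tau$ of $\mathbb E\phi$. An $r$-round learner submits at most $r$ batches of queries, each chosen using the answers to earlier batches. It has budget $Q\ge1$ if it makes at most $Q$ queries in total, all of tolerance at least $1/Q$.*

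The *error* of a hypothesis is the probability that it mispredicts the output $Y$ from $X$. Our lower bounds allow randomized learners, arbitrary hypotheses and unlimited computation.

The two conditions of Anonymous (2026) concern the clean trace.

**Condition 1 (Separation).** *For every gate $u$ and every set $S$ of at most $s$ other non-output nodes, $\min_f\Pr(V_u\ne f(V_S))$ is either zero or at least $\beta$.*

**Condition 2 (Coverage).** *Every assignment to the parents of every gate has probability at least $\gamma$.*

### 3.2 Motivating Example: Prefix Parities

Let $Z_t=Z_{t-1}+X_{i_t}$, with $X$ uniform. The relation $\tilde Z_t=\tilde Z_{t-1}+X_i$ fails with probability at most $2\eta$ if $i=i_t$, and at least $1/2-2\eta$ otherwise. Hence one round finds every $i_t$ whenever $\eta<1/8$, however long the chain is.

> **Question.** *Is there a constant noise rate below which every fan-in-two DAG can be learned at polynomial cost in few rounds?*

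We show that there is none, even among DAGs that compute parities.

## 4 Learning a DAG from a Noisy Chain-of-Thought

### 4.1 The Hard Instances

Fix $\eta\in(0,1/2)$ and integers $r,n\ge1$. Let $p$ be the power of two with $1/\eta\le p<2/\eta$, so that $p\ge4$. We build $p$ deterministic ways of reporting the trace. On each input, each gate is misreported by at most one of them. The channel picks one uniformly at random.

**Step 1: An Addition Gadget.** We need to compute
$$y=w+\mu_1+\dots+\mu_q,\qquad q\le p,$$
from a *data bit* $w$ and *masks* $\mu_j$, in such a way that the report conceals $w$ and one mask. An ordinary tree of additions would expose $w$ at the gate where it enters.

Instead, let $v_1,\dots,v_p$ be the vectors in $\mathbb F_2^{1+\log p}$ with first coordinate 1. For $a\in\mathbb F_2^{1+\log p}$, $c\in\mathbb F_2$ and $1\le i\le q$, define the gates
$$F_{0,a}=\mathbf 1\{a=0\},\qquad F_{i,a,c}=F_{i-1,a}\,\mathbf 1\{\mu_i=c\},\qquad F_{i,a}=F_{i,a,0}+F_{i,a+v_i,1},\tag{1}$$
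$$K_{q,a}=F_{q,a}\,(w+a_1),\qquad K_{i,a,c}=K_{i,a+cv_i}\,\mathbf 1\{\mu_i=c\},\qquad K_{i-1,a}=K_{i,a,0}+K_{i,a,1}.\tag{2}$$
The $F$ gates mark the path $\sigma_i=\sum_{j\le i}\mu_jv_j$. The $K$ gates compute $y$ at the end of this path and carry it back to $K_{0,0}$. The gadget has $O(p^2)$ gates and depth $O(p)$.

The *$j$-blurred report* of the gadget is the coordinatewise OR of two executions: the true one, and the one in which both $w$ and $\mu_j$ are flipped. These executions have the same output.

**Step 2: The Circuit.** Set
$$T=r+1,\qquad \ell=C_0\,n\log p,\qquad L=p\ell,$$
where $C_0$ is an absolute integer constant. Split $[L]$ into *lanes* $P_1,\dots,P_p$ of size $\ell$. Lemma 1 in Appendix A supplies a matrix $B\in\mathbb F_2^{(L-\ell)\times\ell}$, computable with $O(L)$ additions in depth $O(\log L)$, such that
$$|\alpha|+|B^\top\alpha|\ge n\quad\text{for all }\alpha\ne0.\tag{3}$$

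The circuit has data bits $w_1,\dots,w_T\in\mathbb F_2^L$. Its first layer is the copy $y_1=w_1$. For $t\ge2$, each lane $j$ computes the masks $\mu_t^j=B\,y_{t-1}[P_j]$, indexed by the positions outside $P_j$. Then one gadget for each position $i$ computes
$$y_{t,i}=w_{t,i}+\sum_{j:\ i\notin P_j}\mu^j_{t,i}.\tag{4}$$
Finally, lane $j$ computes $z^j=\sum_{i\in P_j}y_{T,i}$ by a balanced tree. One more gadget, with data bit 0, computes $Y=\sum_jz^j$. Appendix B.2 makes a local adjustment to ensure coverage, using one extra input $x_0$.

**Step 3: The Secret.** Let $g=\lfloor(d-1)/(TL)\rfloor$. Give each pair $(t,i)$ its own block of $g$ inputs. For $\kappa\in[g]^{T\times L}$, the DAG $G_\kappa$ reads
$$w_{t,i}=x_{t,i,\kappa_{t,i}}.$$
Nothing else depends on $\kappa$.

**Step 4: The Channel.** Draw $J\in[p]$ uniformly.

- Report 0 for the first-layer copies in $P_J$, for the gates computing $\mu_t^J$ and $z^J$, and for all gadgets at positions in $P_J$.
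- In every other gadget, including the final one, blur the mask supplied by lane $J$.
- Report the remaining gates truthfully.

The hidden lane of one layer masks the visible lanes of the next. A learner that knows the earlier secrets can remove this mask. The proof shows that a learner without them sees nothing useful.

### 4.2 The Lower Bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\eta\in(0,1/2)$, let $r,n\ge1$ be integers, and suppose that*
$$d\ge k\ge C\,rn\,\eta^{-3}\log(1/\eta).$$
*Under uniform inputs, the DAGs $G_\kappa$ satisfy the following.*

*(i) They have fan-in two, at most $k$ gates, and depth at most $Cr(1/\eta+\log n)$. They share their order, truth tables and gate-to-gate wires. Each computes a parity.*

*(ii) Conditions 1 and 2 hold with $\beta=(\eta/32)^3$ and $\gamma=(\eta/32)^2$.*

*(iii) The report is $\eta$-bounded and never alters $Y$. It is obtained from $(X,V)$ by a channel that does not depend on $\kappa$.*

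*(iv) For every $r$-round learner with budget $Q$, there are valid oracles such that its expected error, for uniformly random $\kappa$, is at least*
$$\frac12-rQ^3\Big(\frac{k}{2d}\Big)^n .$$

The proof is in Appendix B.

### 4.3 The Algorithm

The matching learner uses reports only as labels. It computes the arguments of each gate from its own earlier hypotheses. Done naively, this can multiply the error by $s$ at every layer, because different parents may be wrong on different inputs. We avoid this by keeping all errors outside one shared set $A$ of trusted inputs.

The parameters are an integer $1\le b\le k$, a tolerance $\tau$, and $\rho=1-2\eta$. Initially $A=\mathbb F_2^d$ and $h_u\equiv0$ for every gate $u$. Each round has three steps.

**Step 1: Query.** A *candidate* is a function of $x$ computed from the inputs and the current hypotheses by at most $b$ gates of fan-in $s$. There are at most
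$$M=\big(2^{2^s}(2N)^s\big)^b$$
candidates. For all gates $u$ and candidates $f,f'$, estimate
$$\mathrm{loss}(u,f)=\Pr\big(X\in A,\ f(X)\ne\tilde V_u\big),\qquad \mathrm{dis}(f,f')=\Pr\big(X\in A,\ f(X)\ne f'(X)\big).$$

**Step 2: Refit.** For every $u$, replace $h_u$ by a candidate of least estimated loss.

**Step 3: Discard Near Ties.** For every $u$ and every candidate $f$ whose estimated disagreement with the new $h_u$ is at most $3\tau/\rho$, delete $\{x:f(x)\ne h_u(x)\}$ from $A$.

Every gate is refitted in every round. The learner therefore never has to decide whether a poor fit comes from noise or from a parent that it has not yet learned.

### 4.4 Correctness of the Algorithm

**Theorem 2.** *Let $\eta<1/2$ and $\varepsilon\in(0,1)$. Consider any input distribution, any DAG of fan-in $s$ and depth at most $\Delta$, and any $\eta$-bounded report. Set $\lambda=\max(1,\lfloor\log_sb\rfloor)$. Run the algorithm for*
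$$r=\min\big(\lceil k/b\rceil,\ \lceil\Delta/\lambda\rceil\big)\quad\text{rounds, with}\quad\tau=\frac{\rho\,\varepsilon}{4rkM}.$$
*It makes at most $r(kM+M^2)$ queries, and its hypotheses satisfy*
$$\Pr\big(h_u(X)\ne V_u(X)\text{ for some gate }u\big)\le\varepsilon.$$
*The learner, and the evaluation of each query, take $\mathrm{poly}(N,M)$ operations.*

The proof is in Appendix C. For constant $s$ and $b=1$, answering queries by empirical averages gives a learner from noisy examples with running time $\mathrm{poly}(N,1/\varepsilon,1/\rho)$.

## 5 Some Consequences

The proofs for this section are in Appendix D.

### 5.1 The Optimal Budget

**Corollary 1.** *Fix $\eta\in(0,1/2)$ and $s\ge2$. There is $c_\eta>0$ such that the following holds for $d\ge k^2$ and $1\le r\le c_\eta k$. The least budget at which an $r$-round learner achieves expected error at most $1/4$, for all DAGs with at most $k$ gates of fan-in $s$ and all $\eta$-bounded reports, is*
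$$d^{\Theta(k/r)}.$$
*The lower bound holds for uniform inputs, and the upper bound for all input distributions.*

The dependence on depth is also tight in this regime. For $2\le n\le k$, a budget of $d^{O(n)}$ permits $O(1+\Delta/\log n)$ rounds. Conversely, Theorem 1 gives DAGs of depth $O(r\log n)$ on which $r$ rounds require budget $d^{\Omega(n)}$.

### 5.2 Gradient Methods

An approximate population gradient is one batch of SQs (see Abbe et al., 2021). This gives a bound for every architecture and loss in that model of training.

**Corollary 2.** *Fix $\eta\in(0,1/2)$, and let $d\ge k^2$ and $a\ge1$. Suppose that a model has at most $d^a$ parameters and per-example gradient coordinates in $[-1,1]$. Suppose also that training sees the data only through population gradients, with adversarial error at most $d^{-a}$ per coordinate. Reaching expected error $1/4$ on all $k$-gate DAGs of fan-in two with $\eta$-bounded reports then requires $\Omega(k/a)$ steps.*

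### 5.3 Exact Recovery

Put $\tau_0=\min(\beta/2^{s+2},\gamma/16)$.

**Corollary 3.** *Let $s$ be constant and $\eta<1/2$. Suppose that the target has depth at most $\Delta$ and satisfies Conditions 1 and 2 with known $\beta,\gamma$. From any $\eta$-bounded report, $\Delta+1$ rounds and budget $\mathrm{poly}(N,1/\tau_0,1/\rho)$ suffice to find a fan-in-$s$ DAG whose nodes agree with the target's almost surely.*

### 5.4 Very Small Noise

**Proposition 1.** *For constant $s$, one round suffices in each of the following cases.*

*(a) Conditions 1 and 2 hold and $\eta\le\tau_0/(2s+2)$. Recovery is then exact, with budget $\mathrm{poly}(N,1/\tau_0)$.*

*(b) We have $\eta\le\varepsilon/(4(s+1)k)$. The error is then at most $\varepsilon$, with budget $\mathrm{poly}(N,1/\varepsilon)$.*

By (a), any construction like that of Theorem 1 must have $\min(\beta,\gamma)=O(\eta)$. In the other direction, take $d=k$ and $\eta=k^{-1/3+\delta}$, with $0<\delta<1/3$ fixed. Theorem 1 shows that one round then requires budget $2^{\Omega(k^{3\delta}/\log k)}$. So even inverse-polynomial noise can defeat non-adaptive learning.

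### 5.5 Noisy Inputs

**Proposition 2.** *Let $\eta\in(0,1/2)$. Every parity $Y$ of $n$ coordinates of $x\in\mathbb F_2^d$ has a fan-in-two DAG with $O(n/\eta^2)$ gates and $O(n/\eta)$ auxiliary uniform inputs that has the following property. There is a report of its gates and auxiliary inputs, $\eta$-bounded in every coordinate, whose distribution given $x$ can be sampled from $Y$ alone, without knowing which parity is computed.*

*Consequently, for uniform $x$, any SQ learner that reaches error at most $1/4$ with probability $2/3$ needs at least $\tau^2\big(\frac23\binom dn-4\big)$ queries of tolerance $\tau$, in any number of rounds.*

## 6 Concluding Remarks

A clean trace makes a bounded-fan-in computation learnable, and it lets all the steps be learned at once. Bounded noise on the trace separates these two benefits. The first survives every noise rate below one half. In the worst case, the second is lost at every positive constant rate, even under separation and coverage.

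**Limitations and Future Directions.** Our channel is designed for the circuit and is strongly correlated across gates. We make no claim that natural annotation errors behave in this way. The round bound concerns SQs with adversarial tolerance, so it does not cover all forms of stochastic gradient descent. The exponent in Corollary 1 is tight only up to factors depending on $\eta$ and $s$. When $d=\Theta(k)$, our two exponents differ by a further factor of $\log k$. Finally, we place the noise rate at which one round stops sufficing between about $k^{-1}$ and $k^{-1/3}$, and we leave its exact order open.

## A Some Known Facts

An *XOR circuit* is a circuit in which every gate outputs the sum of at most two parents.

**Fact 1 (Spielman, 1996).** *There is $\delta_0>0$ such that, for every $m\ge2$, some linear map $E:\mathbb F_2^m\to\mathbb F_2^{m'}$ with $m'=O(m)$ satisfies $|E\alpha|\ge\delta_0m'$ for all $\alpha\ne0$ and has an XOR circuit of size $O(m)$ and depth $O(\log m)$.*

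Message lengths outside Spielman's geometric sequence are obtained by padding with zeros.

**Fact 2 (Hoover et al., 1984).** *Suppose that a fan-in-two circuit has $S$ nodes, $o$ outputs and depth $\Delta$. Inserting copy gates gives an equivalent circuit of fan-out two, size $O(S+o)$ and depth $O(\Delta+\log o)$.*

The next two facts are used only in Appendix D.

**Fact 3 (Anonymous, 2026, Theorem 1).** *Under Conditions 1 and 2, one round of at most $k(s+1)2^{s+1}N^s$ queries to the clean trace, at tolerance $\tau_0$, recovers a DAG that agrees with the target almost surely. Each query is the indicator of an assignment to at most $s+1$ nodes.*

**Fact 4 (Blum et al., 1994; in this form, Anonymous, 2026, Fact 2).** *Consider $m$ pairwise orthogonal $\pm1$-valued targets and queries to $(X,Y)$ of tolerance $\tau$. Finding, with probability $2/3$, a $[-1,1]$-valued hypothesis whose correlation with the target is at least $1/2$ requires at least $\tau^2(2m/3-4)$ queries.*

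Facts 1 and 2 give the matrix used in Section 4.1.

**Lemma 1.** *If $C_0$ is a large enough absolute constant, some $B\in\mathbb F_2^{(L-\ell)\times\ell}$ satisfies (3) and has an XOR circuit of size $O(L)$ and depth $O(\log L)$.*

*Proof.* Take $E$ from Fact 1 with $m=L-\ell$. Let $B^\top$ consist of $\ell$ independently and uniformly chosen rows of $E$. For fixed $\alpha\ne0$, the weight $|B^\top\alpha|$ is binomial with mean at least $\delta_0\ell$. By the Chernoff bound, it is below $\delta_0\ell/2$ with probability at most
$$e^{-\delta_0\ell/8}\le p^{-\delta_0C_0n/8}.$$
At most $(eL/n)^n\le(eC_0p^2)^n$ vectors $\alpha$ have weight at most $n$. For large $C_0$, the product of these two bounds is below one for all $p\ge4$, and also $\delta_0\ell/2\ge n$. Hence some choice of $B$ satisfies (3).

The map $B^\top$ has an XOR circuit of size $O(L)$ and depth $O(\log L)$. Give each output its own sink, apply Fact 2, and reverse every wire. The result has fan-in two. Each entry of the matrix computed by an XOR circuit counts input-to-output paths modulo two, so the reversed circuit computes $B$. □

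## B Proof of Theorem 1

### B.1 The Gadget

**Lemma 2.** *The gadget (1)–(2) has the following properties.*

*(a) Its output is $K_{0,0}=y$. Each gate is a function of at most $\log p+3$ linear forms in $(w,\mu)$.*

*(b) The $j$-blurred report is a function of $y$ and $(\mu_i)_{i\ne j}$, and it reports the output correctly.*

*(c) A gate with value 1 is correct in every blurred report. A gate with value 0 is wrong in at most one.*

*Proof.* Induction on $i$ in (1) gives
$$F_{i,a}=\mathbf 1\{\sigma_i=a\},\qquad F_{i,a,c}=\mathbf 1\{\sigma_{i-1}=a,\ \mu_i=c\}.$$
The first coordinate of $\sigma_q$ is $\sum_j\mu_j$, so $K_{q,a}=yF_{q,a}$. Downward induction in (2) then gives
$$K_{i,a,c}=yF_{i,a,c},\qquad K_{i,a}=yF_{i,a}.$$
Since $F_{0,0}=1$ and each $\sigma_i$ has $1+\log p$ coordinates, (a) follows.

Every gate thus has the form $\mathbf 1\{\pi(\mu)=\xi\}$ or $y\,\mathbf 1\{\pi(\mu)=\xi\}$, where $\pi$ is one of the linear maps $\sigma_i$ and $(\sigma_{i-1},\mu_i)$. Flipping both $w$ and $\mu_j$ preserves $y$. Blurring therefore replaces the indicator by
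$$\mathbf 1\{\pi(\mu)=\xi\}\ \vee\ \mathbf 1\{\pi(\mu)+\pi(e_j)=\xi\},$$
where $e_j$ is the $j$th unit vector. This expression does not depend on $\mu_j$. For the output gate it equals 1. This proves (b).

Blurring never turns a 1 into a 0. It turns a 0 into a 1 only if
$$\pi(e_j)=\pi(\mu)+\xi\ne0 .$$
The vectors $v_j$ are distinct, so the nonzero vectors among $\pi(e_1),\dots,\pi(e_q)$ are distinct for both kinds of $\pi$. At most one $j$ satisfies the displayed equation, which proves (c). □

### B.2 Noise, Coverage and Separation

**Noise.** Fix an input and a gate. We claim that at most one value of $J$ misreports the gate.

- A gate outside the gadgets belongs to one lane. It can be wrong only when $J$ is that lane.
- Consider a gate in a gadget at a position of lane $j_0$. If its value is 1, it is wrong only for $J=j_0$. If its value is 0, it is correct for $J=j_0$. The other values of $J$ blur distinct masks, so Lemma 2(c) applies.
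- For the final gadget, Lemma 2(c) applies directly. Its output is always correct by Lemma 2(b).

The report is therefore $(1/p)$-bounded, and $1/p\le\eta$.

**The Local Adjustment.** Treat the data bits as independent formal inputs, so that the following changes do not depend on $\kappa$. First replace each parent set by a minimal subset that still determines the gate. A gate with one parent now has a nonconstant parent. A gate with two parents sees at least three parent assignments, since otherwise one parent would determine the other.

Suppose that a gate $U$ with parents $U_1,U_2$ sees exactly three assignments. Every function on three points of $\mathbb F_2^2$ is affine, so minimality gives $U=U_1+U_2+c$ for a constant $c$. Using the extra input $x_0$, compute $U$ instead by
$$U'=U_1+x_0,\qquad U''=U'+U_2+c,\qquad U=U''+x_0 .$$
The variables $U_1,U_2,U$ are nonconstant, and $x_0$ is independent of them. Hence each of these three gates sees all four parent assignments.

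Neither $U_1$ nor $U_2$ is a data bit. Indeed, a two-parent gate that reads $w_{t,i}$ has as its other parent a function of earlier layers. Its parent assignments then form a product set, which cannot have size three.

So $U'$ and $U''=U+x_0$ are both of the form "an original gate plus $x_0$." Report each of them as the report of that gate plus $x_0$. The noise bound is preserved. The report is determined by $J$, $x_0$ and the true gate values, without reference to $\kappa$. This proves (iii).

**The Two Conditions.** All masks, all $y_{t,i}$, all gates outside the gadgets, and $Y$ are linear forms in the input. By Lemma 2(a), every node of the adjusted DAG is a function of at most $\log p+4$ linear forms. A tuple of linear forms of a uniform vector is uniform on a subspace. Thus any event determined by $j$ nodes has a probability that is a multiple of $(16p)^{-j}$.

Taking $j=3$ gives Condition 1 with $\beta=(16p)^{-3}$. Every parent assignment now has positive probability, so taking $j=2$ gives Condition 2 with $\gamma=(16p)^{-2}$. Since $p<2/\eta$, (ii) follows.

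**Size and Depth.** Each layer has at most $L$ gadgets and $p$ circuits for $B$. The final sums and gadget add $O(L+p^2)$ gates. The adjustment at most triples size and depth. The total size is therefore
$$O(Tp^2L)=O(rn\,p^3\log p),$$
and the depth is $O(T(p+\log L))=O(r(p+\log n))$. This proves (i) for large $C$. We also take $C$ large enough that
$$k\ge80e\,C_0\,p^2\,TL.\tag{5}$$

### B.3 What the Report Reveals

Fix $J$, and write $P=P_J$ and $\bar P=[L]\setminus P$. Define the *links*
$$o_1=w_1[\bar P],\qquad o_t=w_t[\bar P]+B\,w_{t-1}[P]\quad(2\le t\le T),\qquad o_{T+1}=\sum_{i\in P}w_{T,i}.\tag{6}$$

**Lemma 3.** *The report is a function of $(J,x_0,o_1,\dots,o_{T+1})$, and this function does not depend on $\kappa$.*

*Proof.* The masks and sums of a lane $j\ne J$ are computed from the vectors $y_t[P_j]$. By Lemma 2(b), the report is therefore a fixed function of $J$, $x_0$, $Y$ and $y_1[\bar P],\dots,y_T[\bar P]$.

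Positions in $P$ receive masks only from other lanes. With the convention $y_0=0$, equation (4) gives
$$y_t[P]=w_t[P]+\big(\text{a fixed linear function of }y_{t-1}[\bar P]\big).$$
Substituting this into (4) for the positions in $\bar P$, we obtain, for $t\ge2$,
$$y_t[\bar P]=o_t+\big(\text{a fixed linear function of }y_{t-1}[\bar P],\ y_{t-2}[\bar P]\big).$$
Likewise,
$$Y=o_{T+1}+\big(\text{a fixed linear function of }y_T[\bar P],\ y_{T-1}[\bar P]\big).$$
Since $y_1[\bar P]=o_1$, induction on $t$ completes the proof. □

### B.4 Later Links Look Uniform

Let $\mathcal P_\kappa$ be the law of $(X,\tilde V)$. Let $\mathcal P^t_\kappa$ be the law obtained by replacing $o_{t+1},\dots,o_{T+1}$ in Lemma 3 by independent uniform bits. By (6), $\mathcal P_\kappa^t$ depends only on the layers $\kappa_1,\dots,\kappa_t$ of the secret. Set
$$\Lambda=\sum_{j=n}^L\binom Lj g^{-j}.$$

**Lemma 4.** *Let $1\le t\le r$. Fix $\kappa_1,\dots,\kappa_{t-1}$ and a query $\phi$. For uniform $\kappa_t,\dots,\kappa_T$,*
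$$\mathbb E_\kappa\Big[\big(\mathbb E_{\mathcal P_\kappa}\phi-\mathbb E_{\mathcal P^t_\kappa}\phi\big)^2\Big]\le(1+\Lambda)^T-1.$$

*Proof.* The difference is an average over $J$. By convexity, it suffices to prove the bound for each fixed $J$. Condition also on $\kappa_t[\bar P]$. Then $o_1,\dots,o_t$ are fixed functions of $x$. By Lemma 3, the query becomes a fixed function $\psi(x,o)\in[-1,1]$, where $o=(o_{t+1},\dots,o_{T+1})$.

Write $o=Rw$, where $w$ lists the data bits used by these later links. The secrets of those data bits are still independent and uniform. Expand
$$\psi(x,o)=\sum_{I,\alpha}\widehat\psi(I,\alpha)\,(-1)^{\sum_{i\in I}x_i+\alpha\cdot o}.$$
Let $I_\alpha(\kappa)$ be the set of inputs that $\kappa$ selects for the data bits in the support of $R^\top\alpha$. When $o=Rw$, the expectation of $\psi$ is $\sum_\alpha\widehat\psi(I_\alpha(\kappa),\alpha)$. When $o$ is uniform, only the term $\alpha=0$ remains. The difference is thus
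$$\Gamma(\kappa)=\sum_{\alpha\ne0}\widehat\psi\big(I_\alpha(\kappa),\alpha\big).$$

Put $W_\alpha=\sum_I\widehat\psi(I,\alpha)^2$. Parseval's identity gives $\sum_\alpha W_\alpha\le1$. The set $I_\alpha(\kappa)$ is uniform over $g^{|R^\top\alpha|}$ distinct sets, so
$$\mathbb E_\kappa\,\widehat\psi\big(I_\alpha(\kappa),\alpha\big)^2\le g^{-|R^\top\alpha|}\,W_\alpha .$$
The triangle inequality in $L_2$, followed by Cauchy–Schwarz, yields
$$\mathbb E_\kappa\Gamma^2\le\Big(\sum_{\alpha\ne0}g^{-|R^\top\alpha|/2}\,W_\alpha^{1/2}\Big)^2\le\sum_{\alpha\ne0}g^{-|R^\top\alpha|}.\tag{7}$$

Different links use disjoint data bits. Hence $R$ is block diagonal, with at most $T$ blocks, each having at most $L$ columns. Within a block, every nonzero combination of rows has weight at least $n$. For $o_2,\dots,o_T$ this is (3), and for $o_{T+1}$ it holds because $\ell\ge n$. In particular, distinct combinations have distinct supports.

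For one block, the sum of $g^{-\text{weight}}$ over all row combinations is therefore at most $1+\Lambda$. Multiplying over the blocks and removing the term $\alpha=0$ bounds (7) by $(1+\Lambda)^T-1$. □

### B.5 One Layer per Round

We first bound $\Lambda$. By (5) and $d\ge k$, we have $g\ge d/(4TL)$. Using $L/n=C_0p\log p$ and (5) again,
$$\frac{eL}{ng}\le\frac{4eC_0\,p\log p\cdot TL}{d}\le\frac{k}{20d}.$$
For $j\ge n$ we have $\binom Lj\le(eL/n)^j$. Consequently,
$$\Lambda\le2\Big(\frac k{20d}\Big)^n\le\frac15\Big(\frac k{2d}\Big)^n.\tag{8}$$
It thus suffices to show that the expected error is at least $1/2-5rQ^3\Lambda$. This is trivial if $T\Lambda>1$, because $T\le2r$. So assume $T\Lambda\le1$, which gives $(1+\Lambda)^T-1\le2T\Lambda$.

In round $t$, let the oracle answer $\phi$ with $\mathbb E_{\mathcal P^t_\kappa}\phi$ if this value is within $1/Q$ of $\mathbb E_{\mathcal P_\kappa}\phi$. Otherwise, let it answer exactly. This oracle is valid.

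Fix the learner's coins. Consider the *ideal run*, in which every query of round $t$ is answered with $\mathbb E_{\mathcal P^t_\kappa}\phi$. Stop this run, with an arbitrary hypothesis, if it would exceed $r$ rounds or $Q$ queries. By induction, its queries in round $t$ depend only on $\kappa_1,\dots,\kappa_{t-1}$.

By Lemma 4 and Markov's inequality, each ideal answer is off by more than $1/Q$ with conditional probability at most $2T\Lambda Q^2$. There are at most $Q$ queries. Hence the real and ideal runs differ with probability at most $2T\Lambda Q^3$.

The hypothesis $h$ of the ideal run depends only on $\kappa_1,\dots,\kappa_r$, and $T=r+1$. By (4), $Y$ is $\sum_iw_{T,i}$ plus a linear function of earlier data bits. The $g^L$ values of $\kappa_T$ therefore give distinct parities, which are orthonormal in $\pm1$ form. By Bessel's inequality, their mean squared correlation with $h$ is at most $g^{-L}$. Since $L\ge2n$, the expected error of $h$ is at least
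$$\frac12-\frac12g^{-L/2}\ge\frac12-\frac\Lambda2 .$$

The expected error of the real run is then at least
$$\frac12-\frac\Lambda2-2T\Lambda Q^3\ge\frac12-5rQ^3\Lambda .$$
Averaging over the coins and applying (8) proves (iv). □

## C Proof of Theorem 2

**The Trusted Set Stays Large.** A deletion in Step 3 removes mass at most $3\tau/\rho+\tau\le4\tau/\rho$ from $A$. There are at most $kM$ deletions per round. After $r$ rounds,
$$\Pr(X\notin A)\le4rkM\tau/\rho=\varepsilon .$$

**Ready Gates Become Exact.** Call a gate $u$ *ready* in a round if some candidate $f^*$ equals $V_u$ throughout the current set $A$. We claim that, at the end of that round, $h_u=V_u$ throughout the updated set.

Let $\eta_u(x)=\Pr(\tilde V_u\ne V_u(x)\mid X=x)$. For every candidate $f$,
$$\mathrm{loss}(u,f)-\mathrm{loss}(u,f^*)=\mathbb E\big[\mathbf 1\{X\in A,\ f(X)\ne f^*(X)\}\,(1-2\eta_u(X))\big]\ge\rho\,\mathrm{dis}(f,f^*).$$
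For the new hypothesis $f=h_u$, the left side is at most $2\tau$. Hence $\mathrm{dis}(h_u,f^*)\le2\tau/\rho$, and its estimate is at most $3\tau/\rho$. Step 3 therefore deletes every input on which $h_u$ and $f^*$ differ. This proves the claim.

**Progress.** Call $u$ *exact* if $h_u=V_u$ on $A$. An exact gate is ready in the next round, because its current hypothesis is a candidate. It therefore stays exact. More generally, a gate is ready if at most $b$ true gates compute it from inputs and exact gates.

Fix a topological order of the target. By induction, its first $\min(k,tb)$ gates are exact after $t$ rounds. Similarly, a gate of depth at most $(t+1)\lambda$ is computed from nodes of depth at most $t\lambda$ by at most
$$1+s+\dots+s^{\lambda-1}\le b$$
gates. So all gates of depth at most $t\lambda$ are exact after $t$ rounds. After $r$ rounds every gate is exact, and the error is at most $\Pr(X\notin A)\le\varepsilon$.

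**Cost.** Each round uses at most $kM+M^2$ queries. All hypotheses can be stored in one shared circuit, which grows by at most $kb$ gates per round. Membership in $A$ is decided by at most $rkM$ comparisons between candidates. The stated bounds follow. □

## D Proofs for Section 5

**Proof of Corollary 1.** For the upper bound, apply Theorem 2 with $b=\lceil k/r\rceil$ and $\varepsilon=1/4$. At most $r$ rounds are used, and both the query count and $1/\tau$ are $d^{O(k/r)}$.

For the lower bound, set
$$c_\eta=\frac{\eta^3}{2C\log(1/\eta)},\qquad n=\lfloor2c_\eta k/r\rfloor\ge2 .$$
By Theorem 1, expected error at most $1/4$ forces $rQ^3(k/2d)^n\ge1/4$. Since $r\le k\le\sqrt d$,
$$Q^3\ge\frac{(2\sqrt d)^n}{4\sqrt d}\ge d^{n/4}.$$
Hence $Q\ge d^{n/12}=d^{\Omega(k/r)}$. □

**Proof of Corollary 2.** A procedure with $r$ steps is an $r$-round learner with budget $rd^a$. If $r>c_\eta k$, there is nothing to prove. Otherwise $rd^a\le d^{a+1}$, and Corollary 1 gives $a+1=\Omega(k/r)$. □

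**Proof of Corollary 3.** Apply Theorem 2 with $b=1$ and $\varepsilon=\tau_0/2$. This takes at most $\Delta$ rounds. In one more round, replace each indicator $\phi(X,V)$ of Fact 3 by $\phi(X,h(X))$, and query it at tolerance $\tau_0/2$. The two indicators differ with probability at most $\varepsilon$. The answers are thus valid for the clean trace at tolerance $\tau_0$, and Fact 3 applies. □

**Proof of Proposition 1.** Noise changes the probability of an event on $s+1$ nodes by at most $(s+1)\eta$. For (a), ask the queries of Fact 3 at tolerance $\tau_0/2$.

For (b), let $\tau=\varepsilon/(4k)$. For every gate, every set of at most $s$ proposed parents and every truth table, estimate the probability that the report violates this rule. Start with the inputs placed. Repeatedly place any gate that has a rule on placed nodes with estimate at most $(s+1)\eta+\tau$. The earliest unplaced gate in the true order always qualifies.

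Each chosen rule is violated by the clean trace with probability at most $2(s+1)\eta+2\tau\le\varepsilon/k$. On an input where none is violated, induction along the order of placement shows that every computed value is correct. A union bound completes the proof. □

**Proof of Proposition 2.** Let $w_1,\dots,w_n$ be the relevant coordinates of $x$, and take $p$ as in Section 4.1. Add auxiliary inputs $\mu_{i,j}$ for $i\in[n]$ and $j\in[p]$. Use gadgets to compute $y_i=w_i+\sum_j\mu_{i,j}$. Use trees of additions to compute $z^j=\sum_i\mu_{i,j}$ and $w'=\sum_iy_i$. A final gadget, with data bit $w'$, computes
$$w'+\sum_jz^j=\sum_iw_i=Y .$$
This takes $O(np^2)$ gates.

Draw $J\in[p]$ uniformly. Report 0 for the inputs $\mu_{i,J}$ and for the tree computing $z^J$. Blur the $J$th mask in every gadget, and report everything else truthfully. By Lemma 2(c), each coordinate is wrong for at most one value of $J$.

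By Lemma 2(b), the report is a fixed function of $J$, $(\mu_{i,j})_{j\ne J}$, $(y_i)_i$ and $Y$. Each $y_i$ contains its own hidden uniform bit $\mu_{i,J}$. Given $x$, the first three arguments are therefore independent and uniform, so the report can be sampled from $Y$ alone.

Averaging any query over this sampling gives a query on $(x,Y)$ with the same expectation. Averaging the final $\pm1$ hypothesis over the auxiliary inputs preserves its correlation with the target. Fact 4, applied to the $\binom dn$ parities, gives the stated bound. □
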